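# Breakpoints of the First Passage Time Density of a Leaky Integrate-and-Fire Neuron under Poisson Stimulation

Claude

*Autonomous unpublished manuscript*

*Abstract* — A leaky integrate-and-fire neuron starts from rest and receives Poisson impulses of a fixed height $h$, smaller than its threshold $V_0$. We find all the points at which its first passage time density fails to be analytic. Their number in $(0;t]$ grows as a power of $t$. The exponent is the integer part of $V_0/h$ if this ratio is transcendental, and the number of primes not exceeding $V_0/h$ if it is an integer.

## I. INTRODUCTION

How many formulas does it take to write down the output of a neuron? For the leaky integrate-and-fire (LIF) neuron with Poisson input, the first passage time density $P(t)$ has long been studied by simulation, by integral equations and by numerical methods [1]–[3]. Exact expressions for it come in pieces. The first piece is a gamma density [4]. For $h<V_0<2h$, Vidybida [5] found all the pieces, and their endpoints form an arithmetic progression. The moment-generating function for that case is given in [6]. For a general threshold, Kravchuk [7] divided the voltage range into zones and considered the closest packing of input impulses. This gives a finite family of progressions, together with a few initial points, at which new terms enter her equations.

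These works do not determine, for a general threshold, where $P(t)$ passes from one analytic expression to another. Here we find these points for all $V_0>h$ and all input intensities. Typically there are far more of them than the closest packing suggests, and their number depends on the arithmetic of $V_0/h$. For $V_0=10h$, the number of pieces in $(0;t]$ grows as $t^4$. For a transcendental ratio slightly below 10, it grows as $t^9$.

It is familiar from delay equations that singularities may appear at sums of the delays [8]. The difficulty is to show that they do appear. For some thresholds, different input trains produce singularities at the same moment and with opposite signs. We prove that these never cancel completely. The Laplace transform is used only as a tool. The main step is the algebraic independence of the nested sums which enter it. For this we adapt the approach through difference equations and Lyndon words known for Hurwitz multizeta functions [9] and harmonic sums [10].

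## II. PROBLEM STATEMENT

### A. The neuronal model

The membrane voltage $V$ equals 0 at time 0. Input impulses arrive in a Poisson stream of intensity $\lambda>0$, and each of them adds $h>0$ to $V$. During a time $\Delta$ without impulses, $V$ is multiplied by $e^{-\Delta/\tau}$. The neuron fires at the first moment $t_{\rm f}$ at which $V\ge V_0$. We assume $V_0>h$.

Let $P(t)$ be the density of $t_{\rm f}$. We will see that it has a continuous version, and we always mean this version. A moment $\theta>0$ is called a *breakpoint* if $P$ is not real-analytic in any neighbourhood of $\theta$. The problem is to find the breakpoints and their number $\nu(t)$ in $(0;t]$.

### B. Decay times

As in [7], put $N=[V_0/h]+1$, where the brackets denote the integer part, and

$$T_i^j=\tau\ln\frac{jh}{V_0-(N-i+1)h},\qquad \tilde T_i=\tau\ln\frac{V_0}{V_0-(N-i+1)h},$$

for $2\le i\le N$ and $i-1\le j\le N-1$. These are the times of decay from the levels $jh$ and $V_0$ to the lower border of the $i$-th zone. If $V_0/h$ is an integer, the times with $i=2$ are infinite and are omitted. We will show that the set of breakpoints is

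$$\mathcal T=\Big\{T_i^j+\sum_l n_l\tilde T_l\ :\ i,j\text{ as above},\ n_l=0,1,2,\dots\Big\}. \tag{1}$$

In the proofs we choose units with $h=\tau=1$ and write

$$b=V_0/h,\qquad M=\lceil b\rceil-1,\qquad \delta_m=\ln\frac{b}{b-m},\quad m=1,\dots,M.$$

Thus $M<b\le M+1$ and $\delta_m=\tilde T_{N-m+1}$. Let $\Lambda$ be the set of all sums $\sum n_m\delta_m$ with nonnegative integers $n_m$.

## III. THE METHOD

### A. Rigid trains

A *rigid train* is a list $\gamma=(j;m_1,\dots,m_c)$ of numbers from $\{1,\dots,M\}$, with $c\ge1$ and $j+m_1\ge b$. It describes the following limiting input. At time 0, a group of $j$ impulses arrives. When the voltage has decayed to $b-m_1$, a group of $m_1$ impulses brings it just up to the threshold. When it has decayed to $b-m_2$, a group of $m_2$ impulses does the same, and so on. The duration of the train and its number of impulses are

$$t_\gamma=\ln\frac jb+\sum_{i=1}^c\delta_{m_i},\qquad k_\gamma=j+\sum_{i=1}^c m_i. \tag{2}$$

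Since $t_\gamma\ge(c-1)\delta_1$, only finitely many trains are shorter than a given time.

The durations form the union of the sets $\ln\frac{j}{b-m}+\Lambda$ over $j,m\le M$ with $j+m\ge b$. For non-integer $b$, the substitution $i=N-m+1$ turns this union into (1). For integer $b$, the pairs with $j+m=b$ give $\Lambda$, while the terms of (1) with $j=N-1$ give $\Lambda\setminus\{0\}$. The other terms agree. So, in both cases, $\mathcal T$ is the set of positive durations of rigid trains.

### B. Equations

Let $z>\lambda$ be real and sufficiently large, put $\xi=\lambda/z$, and define

$$\hat P(z)=\int_0^\infty e^{-zt}\,e^{\lambda t}P(t)\,dt .$$

Give the weight $e^{-(z-\lambda)t}$ to an impulse arriving at a time $t\le t_{\rm f}$. Let $\Psi(y)$ be the expected total weight of the impulses which find the voltage strictly below $y$. It is at most $\sum_{n\ge1}\xi^n$, and it vanishes for $y\le0$. An impulse fires the neuron exactly when it finds the voltage in $[b-1;b)$. Hence

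$$\hat P=\Psi(b)-\Psi(b-1). \tag{3}$$

The first impulse finds the voltage 0 and has expected weight $\xi$. Suppose that an impulse finds the voltage $x<b-1$. The next one, a time $\Delta$ later, finds $y=(x+1)e^{-\Delta}$. The weighted law of this step is

$$\lambda e^{-z\Delta}\,d\Delta=\lambda y^{z-1}(x+1)^{-z}\,dy,\qquad 0<y<x+1 .$$

Therefore, for $0<y\le b$, we have $\Psi(y)=\xi+\int_0^y\rho$, where $\rho(y)=\lambda\xi y^{z-1}f(y)$ and the bounded function $f$ satisfies

$$f(y)=\mathbf 1_{y\le1}+\lambda\int_{(y-1)_+}^{b-1}\omega(x)f(x)\,dx,\qquad \omega(x)=\frac{x^{z-1}}{(x+1)^z}. \tag{4}$$

In particular, $f(b)=0$.

Put $g(y)=\xi y^zf(y)$. This function plays the role of the probability flows of [7]. By (4), it tends to zero at $y=0$ and has a jump $-\xi$ just after $y=1$. Elsewhere it is continuous, and its piecewise derivative is $\rho(y)/\xi-\rho(y-1)$, with $\rho=0$ for negative arguments. Integration gives

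$$\Psi(y)=\xi\,\big(1+g(y)+\Psi(y-1)\big),\qquad 0<y\le b .$$

Applying this at $y=b,b-1,\dots,b-M$ and using (3), we obtain

$$\hat P=\xi^{M+1}-\xi(1-\xi)\sum_{p=1}^M\xi^p\,(b-p)^zf(b-p). \tag{5}$$

### C. The function $f$

Let $\chi_a(y)=\mathbf 1_{y>a}$, and define

$$(J\varphi)(y)=\lambda\int_0^{(y-1)_+}\omega(x)\varphi(x)\,dx,\qquad D_m=(-J)^m1,\qquad D=\sum_{m\ge0}D_m .$$

The function $J^m\varphi$ vanishes on $(0;m]$. So $1+J$ is invertible on bounded functions on $(0;b]$, and $(1+J)D=1$. Equation (4) gives

$$(1+J)f=f(1)-\chi_1 . \tag{6}$$

Define numbers $R_j$ by

$$R_1=1,\qquad \sum_{m=0}^{n-1}R_{n-m}D_m(n)=0\quad(n\ge2), \tag{7}$$

and put $G=\sum_{j\ge1,\,m\ge0}R_j\,\chi_{j+m}D_m$. The definition of $J$ shows that

$$-J(\chi_aD_m)=\chi_{a+1}\,\big(D_{m+1}-D_{m+1}(a+1)\big).$$

Consequently,

$$(1+J)G=\sum_{n\ge1}\chi_n\sum_{m=0}^{n-1}R_{n-m}D_m(n)=\chi_1 ,$$

and (6) yields $f=f(1)D-G$. On $(0;b]$, only $j\le M$ contribute to $G$. Thus $G=(R_1+\dots+R_M)D-U$ there, where

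$$U(y)=\sum_{j=1}^M\ \sum_{\substack{0\le m<y\\ j+m\ge y}}R_jD_m(y).$$

So $f-U$ is a multiple of $D$, and the condition $f(b)=0$ gives

$$f(y)=U(y)-\frac{U(b)}{D(b)}\,D(y). \tag{8}$$

The division is allowed, because (9) below shows that $D(b)\to1$ as $z\to\infty$.

### D. Nested sums

For $1\le m<y$, put $x_i=(y-i)/(y-i+1)$, $i=1,\dots,m$. We claim that

$$D_m(y)=\Big(\frac{y-m}{y}\Big)^z d_m(y),\qquad d_m(y)=(-\lambda)^m\sum_{0\le n_1<\dots<n_m}\ \prod_{i=1}^m\frac{x_i^{n_i}}{z+n_i}. \tag{9}$$

We also put $d_0=1$.

To check (9), let $L_m(y)=\sum\prod_i x_i^{z+n_i}/(z+n_i)$, with the same range of summation, and $L_0=1$. Since $L_m(y)\to0$ as $y\downarrow m$, it is enough to show that $L_m'(y)=\omega(y-1)L_{m-1}(y-1)$.

The series converges geometrically and may be differentiated term by term. The derivative of the $i$-th factor is $x_i^{z+n_i}(1-x_i)/(y-i)$. Its sum over $n_{i-1}<n_i<n_{i+1}$ equals

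$$\frac{x_i^{z+n_{i-1}}}{y-i+1}-\frac{x_i^{z+n_{i+1}}}{y-i},\qquad n_0=-1,\quad n_{m+1}=\infty .$$

Now sum over the remaining $m-1$ indices. The negative part for $i$ cancels the positive part for $i+1$: both have the coefficient $1/(y-i)$, and in both the $i$-th remaining index carries the base $x_ix_{i+1}$. The negative part for $i=m$ is zero. What is left is $x_1^{z-1}y^{-1}L_{m-1}(y-1)=\omega(y-1)L_{m-1}(y-1)$. This proves (9).

Put $X_i=x_i\cdots x_m=(y-m)/(y-i+1)$. Summation over $n_1$ and the differences $n_i-n_{i-1}$ gives

$$\sum\prod_i x_i^{n_i}=\prod_{i=2}^mX_i\Big/\prod_{i=1}^m(1-X_i).$$

Hence

$$d_m(y)\sim(-\xi)^m\,\frac{y(y-m)^{m-1}}{m!},\qquad z\to\infty . \tag{10}$$

### E. The density as a sum over rigid trains

By (7) and (9), $R_j=j^{-z}A_j$, where

$$A_1=1,\qquad A_j=-\sum_{m=1}^{j-1}A_{j-m}\,d_m(j)\quad(j\ge2). \tag{11}$$

For $1\le m,q\le M$, define also

$$W_m=-d_m(b),\qquad B_q=\sum_{p=1}^q\xi^p\,d_{q-p}(b-p). \tag{12}$$

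With all indices running over $1,\dots,M$, formula (9) gives

$$\sum_p\xi^p(b-p)^zU(b-p)=\sum_{j+q\ge b}\Big(\frac{b-q}{j}\Big)^zA_jB_q,$$

$$\sum_p\xi^p(b-p)^zD(b-p)=\sum_q(b-q)^zB_q,$$

$$-U(b)=\sum_{j+m\ge b}j^{-z}A_jW_me^{-z\delta_m},\qquad D(b)=1-\sum_mW_me^{-z\delta_m}.$$

Substitute (8) into (5) and expand $1/D(b)$ in a geometric series. The first term of (8) gives the trains with $c=1$, and the second gives those with $c\ge2$:

$$\hat P=\xi^{M+1}+\sum_\gamma e^{-zt_\gamma}\hat F_\gamma,\qquad \hat F_\gamma=-\xi(1-\xi)\,A_j\,W_{m_1}\cdots W_{m_{c-1}}\,B_{m_c}. \tag{13}$$

For $1<b<2$, this is the formula of [6].

To invert (13), consider the functions of $t$ which are holomorphic in some half-plane $\operatorname{Re}t>-\varepsilon$ and grow at most polynomially for real $t\ge0$. This class is closed under convolution, as one sees by writing the convolution as $t\int_0^1\varphi(ut)\psi((1-u)t)\,du$. It contains the original of $\xi$.

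It also contains the original of $d_m(y)$. Indeed, the original of $\prod_i(z+n_i)^{-1}$ is $t^{m-1}/(m-1)!$ times the average of $\exp(-t\sum n_iu_i)$ over the simplex $u_i\ge0$, $\sum u_i=1$. For $\operatorname{Re}t>-\varepsilon$, this average is at most $\exp(\varepsilon\sum n_i)$ in modulus, and for $t\ge0$ it is at most 1. It remains to choose $\varepsilon$ so that all $x_ie^\varepsilon<1$.

So every $\hat F_\gamma$ is the transform of a function $F_\gamma$ from this class. The originals of $\xi$ and of $(-1)^md_m(y)$ are nonnegative. For large $z$, we have $\sum_m|W_m|<1$, so (13) still converges when every monomial in $\xi$ and the $d$'s is replaced by its modulus. Fubini's theorem and uniqueness of the Laplace transform now give

$$e^{\lambda t}P(t)=\frac{\lambda^{M+1}t^M}{M!}+\sum_{\gamma:\ t_\gamma<t}F_\gamma(t-t_\gamma). \tag{14}$$

Let us find how each term starts. By (10), as $z\to\infty$,

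$$A_j\sim\xi^{j-1}\frac{j^j}{j!},\qquad W_m\sim\xi^m\frac{b(m-b)^{m-1}}{m!},\qquad B_q\sim\xi^q\frac{(q-b)^{q-1}}{(q-1)!}.$$

The first relation follows by induction from (11) and the identity $\sum_{i=1}^j(-1)^{j-i}\binom ji i^{j-1}=0$, valid for $j\ge2$. For the third, put $a=b-q$ and $i=q-p$. The leading coefficients in (12) are 1 for $i=0$ and $(-a)^i/i!-(-a)^{i-1}/(i-1)!$ for $i\ge1$, so their sum telescopes.

Thus $\hat F_\gamma\sim-\alpha_\gamma\xi^{k}$, where $k=k_\gamma$ and

$$\alpha_\gamma=\frac{j^j}{j!}\;b^{c-1}\,m_c\prod_{i=1}^c\frac{(m_i-b)^{m_i-1}}{m_i!}. \tag{15}$$

The leading term of the transform determines the first nonzero Taylor term of the original, so

$$F_\gamma(t)=-\alpha_\gamma\frac{\lambda^kt^{k-1}}{(k-1)!}+O(t^k). \tag{16}$$

Since $k\ge2$, the right-hand side of (14) is continuous. It is analytic outside $\mathcal T$.

Formula (16) does not yet show that the points of $\mathcal T$ are breakpoints. For example, for $b=3$ the trains $(2;1,1)$ and $(1;2,1)$ have the same duration and the same number of impulses, while their coefficients (15) have opposite signs. We therefore use the whole functions $\hat F_\gamma$.

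### F. Independence of the nested sums

**Lemma.** *The functions $d_m(y)$ of the variable $z$, indexed by real $y>1$ and integers $1\le m<y$, are algebraically independent over the field $\mathbb C(z)$ of rational functions.*

*Proof.* Call a pair $(x,a)$, with $0<x<1$ and an integer $a\ge1$, a letter. For a word $w=(x_1,a_1)\cdots(x_m,a_m)$, put

$$S_w(z)=\sum_{0\le n_1<\dots<n_m}\ \prod_{i=1}^m\frac{x_i^{n_i}}{(z+n_i)^{a_i}},\qquad \langle w\rangle=x_1\cdots x_m .$$

Both equal 1 for the empty word. Let $w'$ be $w$ without its first letter. Separating the terms with $n_1=0$, we get

$$S_w(z-1)=\langle w\rangle S_w(z)+\frac{\langle w'\rangle}{(z-1)^{a_1}}\,S_{w'}(z). \tag{17}$$

We first show that the $S_w$ are linearly independent over $\mathbb C(z)$. Suppose that a nontrivial relation $\sum c_wS_w=0$ holds for large real $z$. Choose one in which the greatest word length $m$ is as small as possible, and then the number of words of that length is as small as possible. Clearly, $m\ge1$. Normalize the relation so that $c_v=1$ for some word $v$ of length $m$.

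Replace $z$ by $z-1$, use (17), and subtract $\langle v\rangle$ times the original relation. The word $v$ disappears, and no new word of length $m$ appears. By minimality, all the coefficients of the result vanish.

For a word $w$ of length $m$, this means that $\langle w\rangle c_w(z-1)=\langle v\rangle c_w(z)$. If $c_w\ne0$, the limit $z\to\infty$ gives $\langle w\rangle=\langle v\rangle$. Then $c_w$ is rational and periodic, hence constant.

Now take $u=v'$ and $x=\langle v\rangle/\langle u\rangle$. By the previous paragraph, every word $w$ of the relation with $w'=u$ has the form $(x,a)u$. The vanishing of the coefficient of $S_u$ gives

$$c_u(z-1)-x\,c_u(z)=-\sum_{a\ge1}\frac{c_{(x,a)u}}{(z-1)^a}.$$

The numerators on the right are constants, and one of them is 1. So the right-hand side has exactly one pole in $\mathbb C$. If $c_u$ has no poles, the left-hand side has none. If $c_u$ has a pole $\zeta$, let $\zeta_-$ and $\zeta_+$ be its leftmost and rightmost poles in $\zeta+\mathbb Z$. Then the left-hand side has poles at both $\zeta_-$ and $\zeta_++1$. This contradiction proves linear independence.

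Next, multiply two series and sort their indices. We see that $S_uS_v$ is the sum of $S_w$ over all shuffles $w$ of $u$ and $v$, counted with multiplicity, plus terms with shorter words. The latter come from equal indices, which merge the letters $(x,a)$ and $(\tilde x,\tilde a)$ into $(x\tilde x,a+\tilde a)$.

We use Radford's theorem [11]: over a field of characteristic zero, the Lyndon words on a totally ordered alphabet are algebraically independent for the shuffle product. A Lyndon word is a nonempty word which is lexicographically smaller than each of its nonempty proper suffixes.

Order the letters by decreasing $x$, and for equal $x$ by $a$. By (9), $d_m(y)=(-\lambda)^mS_w$ for a word $w$ whose letters strictly increase in this order. Such a word is Lyndon, and different pairs $(y,m)$ give different words.

Consider a nonzero polynomial in the $d$'s over $\mathbb C(z)$, and give $d_m(y)$ the weight $m$. By Radford's theorem, the part of greatest weight produces a nonzero combination of words whose length equals that weight. All the other words produced are shorter. By linear independence, the polynomial is a nonzero function of $z$. ∎

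### G. Absence of cancellation

Fix $\theta\in\mathcal T$. Consider

$$Q=\sum_{\gamma:\ t_\gamma=\theta}A_j\,W_{m_1}\cdots W_{m_{c-1}}\,B_{m_c}$$

as a formal polynomial in the $d$'s over $\mathbb C(z)$. Let us show that it is nonzero.

The variables $W_m=-d_m(b)$ do not occur in $A_j$, which involves only levels $y\le M<b$. Neither do they occur in $B_q$, which involves only levels $y\le b-1$. Choose one train of duration $\theta$ and take its monomial in the $W$'s. The coefficient of this monomial in $Q$ has the form

$$\sum_{(j,q)}\kappa_{jq}\,A_jB_q, \tag{18}$$

where the sum is nonempty and the $\kappa_{jq}$ are positive integers. By (2), all pairs in (18) have the same ratio $(b-q)/j$. Hence each $j$ occurs at most once.

By (12), the constant term of $B_q$ is $\xi^q$. By (11), $A_1=1$, and

$$A_j=-d_{j-1}(j)+(\text{products of two or more }d\text{'s}),\qquad j\ge2 .$$

If $j=1$ occurs in (18), then (18) has the nonzero constant term $\kappa_{1q}\xi^q$. Otherwise, its linear part is $-\sum\kappa_{jq}\xi^qd_{j-1}(j)$, which is nonzero because the variables in it are distinct. So $Q$ is a nonzero polynomial.

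By the Lemma, $Q$ is a nonzero function of $z$. By (13), the function $\sum_{t_\gamma=\theta}F_\gamma$ is then not identically zero. It is holomorphic in a half-plane containing 0, so one of its derivatives at 0 is nonzero. Now (14) shows that some derivative of $P$ jumps at $\theta$. Thus every point of $\mathcal T$ is a breakpoint.

For transcendental $b$ we can say which derivative jumps. Here an equality between two numbers of the form

$$e^{t_\gamma}=\frac{j\,b^{c-1}}{(b-m_1)\cdots(b-m_c)}$$

is an identity between rational functions of $b$. Their poles determine $m_1,\dots,m_c$ up to order, and then $j$ is determined too. So all trains of duration $\theta$ have the same $k_\gamma$, and their coefficients (15) have the same sign. The leading terms (16) therefore have a nonzero sum.

### H. The number of breakpoints

Let $\Gamma$ be the additive group generated by $\delta_1,\dots,\delta_M$, and let $r$ be its rank. Identify $\Gamma$ with $\mathbb Z^r$, and let $\mathbf u_m$ be the vector corresponding to $\delta_m$. The inclusion $\Gamma\subset\mathbb R$ extends to a linear function on $\mathbb R^r$, positive on each $\mathbf u_m$. Let $K$ be the cone spanned by these vectors. The part of $K$ where this function is at most 1 is the convex hull of 0 and the points $\mathbf u_m/\delta_m$. Denote its volume by $v>0$.

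We use a standard argument, cf. [12]. Every lattice point of $K$ is an element of $\Lambda$ plus one of the finitely many lattice points of the form $\sum\beta_m\mathbf u_m$ with $0\le\beta_m<1$. Any finite subset of $\Gamma$ is moved into $\Lambda$ by adding a sufficiently large multiple of $\sum\mathbf u_m$. Hence $\Lambda$ lies between $K\cap\mathbb Z^r$ and a translate of this set. Counting lattice points in a dilated polytope, we find that every real shift of $\Lambda$ has $vt^r+O(t^{r-1})$ points in $(0;t]$.

Apart from the point 0, the set $\mathcal T$ is the finite union of the shifts $\ln(j/b)+\delta_m+\Lambda$ with $j+m\ge b$. Every $j\le M$ occurs here. The shifts belonging to one coset of $\Gamma$ are contained in a single shift of $\Lambda$, by the remark on finite subsets. So each coset which occurs contributes $vt^r+O(t^{r-1})$ points, and

$$\nu(t)=\sigma v\,t^r+O(t^{r-1}), \tag{19}$$

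where $\sigma$ is the number of classes modulo $\Gamma$ among the numbers $\ln(j/b)$, $1\le j\le M$.

If $b$ is transcendental, comparison of rational functions shows that the $\delta_m$ are independent over $\mathbb Q$ and that these $M$ classes are distinct. Then $r=\sigma=M=N-1$ and $v=1/(M!\,\delta_1\cdots\delta_M)$.

If $b$ is an integer, the $\delta_m$ are the numbers $\ln b-\ln i$, $1\le i<b$. So $\Gamma$ is generated by $\ln2,\ln3,\dots,\ln b$. By unique factorization, the logarithms of the primes not exceeding $b$ form a basis of it.

If $r\ge2$, some ratio $\delta_m/\delta_1$ is irrational. For any $\varepsilon>0$, finitely many positive multiples of $\delta_m$ then meet every arc of length $\varepsilon$ modulo $\delta_1$. Adding positive multiples of $\delta_1$, we see that $\Lambda$ meets every sufficiently distant interval of length $\varepsilon$. The same holds for $\mathcal T$.

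The case $r\ge2$ includes every rational $b>2$. Otherwise, we would have $(b-1)/b=u^p$ and $(b-2)/b=u^q$, with coprime positive integers $p<q$ and $0<u<1$. Coprimality makes $u$ rational. But $u^q-2u^p+1=0$, and a monic polynomial with integer coefficients has no rational root in $(0;1)$. Irrational exceptions exist: for $b=(3+\sqrt5)/2$ one has $\delta_2=3\delta_1$, so $r=1$.

We now collect the results of this section and return to the original units.

**Theorem.** *Let $\lambda,\tau>0$ and $V_0>h>0$. For the neuron of Section II, the following statements hold.*

*1) The set of breakpoints of $P$ is exactly the set (1). At each of them some derivative of $P$ has a jump.*

*2) As $t\to\infty$, $\nu(t)=Ct^r+O(t^{r-1})$. Here $C>0$ does not depend on $\lambda$, and $r$ is the dimension over $\mathbb Q$ of the span of the finite times $\tilde T_i$.*

*3) If $V_0/h$ is an integer, then $r$ is the number of primes not exceeding $V_0/h$.*

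*4) If $V_0/h$ is transcendental, then*

$$r=N-1,\qquad C=\frac1{(N-2)!\,\tilde T_2\cdots\tilde T_N}.$$

*In this case, all rigid trains whose duration is a given breakpoint $\theta$ have the same number $k$ of impulses. The first discontinuous derivative of $P$ at $\theta$ has order $k-1$, and its jump is $-\lambda^ke^{-\lambda\theta}\sum\alpha_\gamma$, where the sum is over these trains and $\alpha_\gamma$ is given by (15).*

*5) If $r\ge2$, the distance between consecutive breakpoints tends to zero. This holds, in particular, whenever $V_0/h>2$ is rational or transcendental.*

For example, let $V_0=3h$. The first breakpoints are at

$$e^{t/\tau}=\tfrac32,\ 2,\ \tfrac94,\ 3,\ \tfrac{27}8,\ \tfrac92,\ \tfrac{81}{16},\ 6,\ \dots,$$

and $\nu(t)\sim(t/\tau)^2/(2\ln3\,\ln\frac32)$. The first of them which is absent from the closest packing list of [7] is $\tau\ln6$. It comes from three consecutive pairs of impulses.

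## IV. CONCLUSIONS

We have found all the breakpoints of the first passage time density for a LIF neuron which starts from rest and receives Poisson impulses of a fixed height $h<V_0$. They are the positive durations of rigid trains, and none of them disappears at special values of the input intensity or of the threshold. For rational or transcendental $V_0/h>2$, the analytic pieces become arbitrarily short at large times. So the description on intervals of equal length, known for $V_0<2h$, cannot be extended to these thresholds.

Two finer points are left open. We have determined the order of every jump only for transcendental $V_0/h$. For algebraic non-integer $V_0/h$, we have expressed the growth exponent as a rank, but have not evaluated this rank in general.
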